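\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}
\newtheorem*{asmprime}{Assumption 4$'$}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Short Proof of Identification in General Bunching Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the point identification theorem of Song (2024), which expands a bunching moment in a series and bounds the truncation error geometrically.
At a fixed quantile of the policy response, the bunchers fill an interval that ends at a fixed point.
One change of variable in Cauchy's formula turns the mass of this interval into the series and an exact remainder, and the theorem follows by averaging.
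The constants are unchanged, and the partial identification theorem follows at once.
Three hypotheses are stated in the form that the original proof uses; examples show that the theorem fails under their looser printed wording.
\end{abstract}

\section{Introduction}

The bunching method measures how people respond to incentives from the mass of choices that gathers at a kink in their payoff schedule (Saez, 2010; Chetty et al., 2011).
This mass depends both on the size of the response and on a counterfactual density that is hidden near the kink.
The response is therefore not identified when the density is unrestricted (Blomquist et al., 2021).
Shape restrictions lead to bounds (Goff, 2022; Bertanha et al., 2023; Huang, 2026), while analyticity can restore point identification (Pollinger, 2023).

Song (2024) develops the analytic approach for general structural models with covariates.
The main result, Theorem~1 there, writes the bunching moment as a series of derivatives taken at the lower edge of the bunching window.
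It states that matching this series to the observed moment identifies the structural parameter, and that keeping $l$ terms leaves a relative error of at most $\beta\delta^l$, where $\beta$ and $\delta<1$ are smoothness constants.

This paper derives the theorem from the formula for a finite geometric sum.
Let $f$ be the counterfactual density, and let $g(y)$ be a fixed conditional quantile of the upper bunching threshold among units whose counterfactual choice is $y$.
The bunchers at this quantile occupy an interval $[a,u]$ with $g(u)=u$.
By Cauchy's formula, their mass is
\[
\int_a^u f(y)\,dy=\frac1{2\pi\ii}\oint f(z)\int_a^u\frac{dy}{z-y}\,dz .
\]
The substitution $q=(g(z)-y)/(z-y)$ changes $dy/(z-y)$ into $-dq/(1-q)$, and
\[
\frac1{1-q}=1+q+\cdots+q^{l-1}+\frac{q^l}{1-q}.
\]
The first $l$ powers yield the first $l$ terms of the series.
The last term yields the error bound, because the smoothness assumption says precisely that $|q|\le\delta$ on a circle about $y$.
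Apart from Fubini's theorem, the proof needs only Cauchy's theorem, formula and estimates.
We treat the identification theorems and do not revisit the inference theory that Song (2024) builds on them.

Section~\ref{sec:frame} sets out the model.
Section~\ref{sec:id} states the theorems and compares the proof with earlier work, and Section~\ref{sec:end} concludes.
Appendix~\ref{app:ex} contains the examples, and Appendix~\ref{app:proofs} contains all proofs.

\subsection{Notation}

We write $D_y^j$ for the $j$th derivative in $y$, $\I{\cdot}$ for an indicator, and $f_V$ for the density of a random variable $V$.
The $\rho$-neighborhood of an interval is the closed set of complex numbers within distance $\rho$ of it.
A function is holomorphic on a closed set if it is holomorphic on some open set containing it.
An analytic function and its continuation share one symbol, and contours run counterclockwise.

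\section{Econometric Framework}
\label{sec:frame}

The framework is that of Song (2024), whose numbering of assumptions and theorems we keep.

\subsection{Isoelastic Model}

In the leading example, a taxpayer of ability $\eta$ facing the linear tax rate $t_d$ earns $Y^*(d)=(1-t_d)^{\theta_0}\eta$.
If the rate rises from $t_0$ to $t_1$ at income $K$, the bunchers are those with $K\le Y^*(0)\le u$, where $u=K((1-t_0)/(1-t_1))^{\theta_0}$.
Their mass can be expanded by Taylor's theorem.
With covariates, the upper threshold becomes random and may depend on $Y^*(0)$, so a different expansion is needed.

\subsection{Utility Model}

A unit has covariates $X$ and a scalar unobserved type $\eta$.
It chooses $y$ from a compact interval that has the cutoff $K$ in its interior.
Under policy $d\in\{0,1\}$ its payoff is $U_d(y,X,\eta)$, with maximizer $Y^*(d)$.
The actual payoff $U$ equals $U_0$ for $y\le K$ and $U_1$ for $y>K$, and has maximizer $Y^*$.

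\begin{asm}\label{a1}
Both payoffs are strictly concave in $y$.
The difference $U_0-U_1$ is nonpositive for $y<K$, zero at $K$, and nonnegative for $y>K$.
\end{asm}

\subsection{Structural Equations}

The counterfactual choices are $Y^*(d)=m(d,X,\eta,\theta_0)$ for some $\theta_0\in\Theta$.
Compatibility with the utility model requires that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:compat}
m(0,x,\eta,\theta)\le K\quad\Longrightarrow\quad m(1,x,\eta,\theta)\le K .
\end{equation}

\begin{asm}\label{a2}
The function $m(d,x,\eta,\theta)$ is strictly increasing in $\eta$, with inverse $m^{-1}(d,x,y,\theta)$.
For fixed $d$ and $\theta$, both functions are continuous.
\end{asm}

The reversion $R(y,x,\theta)=m(0,x,m^{-1}(1,x,y,\theta),\theta)$ is thus continuous and strictly increasing in $y$, and $Y^*(0)=R(Y^*(1),X,\theta_0)$.

\subsection{Optimization Frictions}

The observed choice $Y$ may differ from $Y^*$ inside a known window $[K_0,K_1]$ containing $K$.

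\begin{asm}\label{a3}
(i) If $Y^*\in[K_0,K_1]$, then $Y\in[K_0,K_1]$; otherwise $Y=Y^*$.
(ii) The data are i.i.d.\ copies of $(Y,X)$.
(iii) Each $Y^*(d)$ has a density bounded above and away from zero on a compact interval $\mathcal Y_d$ that has $K_d$ in its interior.
\end{asm}

Write $W_\theta=R(K_1,X,\theta)$ for the upper bunching threshold.
The following description of the bunchers is known (Goff, 2022; Song, 2024), and we include its short proof.

\begin{prop}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, $W_\theta\ge K_0$ for every $\theta$, and
\[
\{Y\in[K_0,K_1]\}=\{K_0\le Y^*(0)\le W_{\theta_0}\}.
\]
\end{prop}

\section{Identification}
\label{sec:id}

\subsection{Point Identification}

Let $T=T(X)\ge0$ be a bounded weight with $\inf_{y\in\mathcal Y_0}E[T\mid Y^*(0)=y]>0$, and put $P_T(A)=E[T\mathbf 1_A]/E[T]$.
Under $P_T$, let $f$ be the density of $Y^*(0)$, and let $g_\tau(y)$ be the conditional $\tau$ quantile of $W_\theta$ given $Y^*(0)=y$.
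We suppress the dependence of $g_\tau$ on $\theta$.
Let $\bar K_1(\theta)\in[K,\max\mathcal Y_0]$ be any bound on the thresholds of the bunchers, in the sense that
\begin{equation}\label{eq:end}
P_T\bigl(W_\theta>\bar K_1(\theta),\ K_0\le Y^*(0)\le W_\theta\bigr)=0 .
\end{equation}

\begin{define}\label{def}
Analytic functions $\varphi$ and $(g_\tau)_{\tau\in(0,1)}$ on $[a,b]$ satisfy the \emph{analyticity condition} with constants $(\rho,\beta,\delta)$, $\rho>0$, if they extend holomorphically to the $\rho$-neighborhood of $[a,b]$ and, for all $y\in[a,b]$ and all $\tau$,
\begin{enumerate}
\item[(i)] $\varphi^\sharp(y):=\int_0^1|\varphi(y+\rho e^{2\pi\ii x})|\,dx\le\beta|\varphi(y)|$;
\item[(ii)] if $g_\tau(y)\ge y$, then $|g_\tau(z)-y|\le\delta\rho$ on the circle $|z-y|=\rho$.
\end{enumerate}
\end{define}

Song (2024) also requires the $g_\tau$ to be uniformly bounded, which we do not need.

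\begin{asm}\label{a4}
(i) There are constants $(\rho,\beta,\delta)$ with $0\le\delta<1$ for which $f$ and $(g_\tau)$ satisfy the analyticity condition on $[K_0,\bar K_1(\theta)]$ at every $\theta\in\Theta$.
(ii) The map $\theta\mapsto E[T\,\I{K_0\le Y^*(0)\le W_\theta}]$ is one-to-one.
\end{asm}

The terms of the series are
\[
B_j(\theta)=\frac1{j!}D_y^{j-1}\Bigl[E\bigl[T(W_\theta-K_0)^j\mid Y^*(0)=y\bigr]f_{Y^*(0)}(y)\Bigr]_{y=K_0},\qquad j\ge1 .
\]
Here and below, densities and conditional moments are the versions determined by the analytic functions in Definition~\ref{def}.

\begin{thm}[Song, 2024]\label{thm1}
Under Assumptions~\ref{a1}--\ref{a4}, the series $B(\theta)=\sum_{j\ge1}B_j(\theta)$ converges for every $\theta\in\Theta$, and $\theta_0$ is the only solution of
$B(\theta)=E[T\,\I{Y\in[K_0,K_1]}]$.
For every $\theta\in\Theta$ and every integer $l\ge0$,
\begin{equation}\label{eq:tail}
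\Bigl|\sum_{j>l}B_j(\theta)\Bigr|\le\beta\delta^lB(\theta).
\end{equation}
\end{thm}

\begin{remark}\label{rem}
Three hypotheses are worded above as the original proof uses them, rather than as they are printed.
Appendix~\ref{app:ex} shows that each printed wording, taken literally, makes the theorem false.
\begin{enumerate}
\item[(a)] \emph{The window.}
The printed Assumption~3(i) does not stop errors from moving a unit into the window.
The original proof excludes this when it equates the window probabilities of $Y$ and $Y^*$.

\item[(b)] \emph{The endpoint.}
The printed version of \eqref{eq:end} has $Y\in[K_0,K_1]$ in place of $K_0\le Y^*(0)\le W_\theta$.
The two versions agree at $\theta_0$.
We use \eqref{eq:end} only to ensure that no predicted buncher lies beyond $b=\bar K_1(\theta)$ and that $g_\tau(b)\le b$.
The original proof uses both facts at every $\theta$, when it stops its integral at $b$ and drops the boundary terms there.

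\item[(c)] \emph{The constant $\beta$.}
The printed Definition~1(i) is the integral of ours over $[a,b]$.
The pointwise form is the one in Remark~1 of Song (2024) and in the original proof.
It matters only for \eqref{eq:tail}.
Under the integrated form we still obtain convergence and identification, and \eqref{eq:tail} holds with $E[T\,\I{K_0\le Y^*(0)\le\bar K_1(\theta)}]$ in place of $B(\theta)$.
\end{enumerate}
\end{remark}

\paragraph{Comparison to existing results}
The only earlier proof of Theorem~\ref{thm1} known to us is the original one.
It works with the truncated moments $E[(W_\theta-w)_+^j\mid Y^*(0)=y]$ and differentiates them in both $w$ and $y$.
Since the positive part is not smooth, it first establishes joint Lipschitz regularity through weak derivatives (Lemma~E.2(i) there).
It then derives an expansion with boundary terms at both ends (Lemma~E.1), and bounds the remainder by passing derivatives through an indicator (Lemma~E.2(ii)--(iii)).

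We fix the quantile first and stop at its fixed point.
No positive part is then present, so the regularity theory is unnecessary, and the upper boundary terms vanish by Cauchy's theorem.
A single identity supplies both the series and its error bound.
Several ingredients are due to Song (2024): the quantile representation, the estimate on circles centered at $y$, and the fixed point, which is used there for partial identification.
Our geometric sum plays the role of the cancellation in Lemma~E.1.

For a single quantile, the series is the classical expansion of Lagrange (1770) for the root of $u=g(u)$.
Sokal (2009, Theorem~2.3 and Remark~2.5) gives contour proofs, one of which expands a logarithm in the manner of Rouch\'e (1862).
Integral remainders for Lagrange's series go back to Chebyshev (1857), Popoff (1861) and Zolotarev (1876).\footnote{The attributions before 1900 are given from memory and were not checked against the originals.}
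Lemma~\ref{lem:exp} is a formula of this kind, proved by a finite version of the logarithm argument, and we claim no novelty for the formula itself.
Quoting Lagrange's theorem would not give \eqref{eq:tail}.
Its usual proof uses one circle about $K_0$ and bounds the tail by $\rho f^\sharp(K_0)\sum_{j>l}\delta^j/j$, which is not proportional to the bunching mass.

\subsection{Partial Identification}

The density $f$ need not be analytic if it has analytic envelopes $\underline f$ and $\overline f$.

\begin{asm}\label{a5}
For all $y\in[K_0,\bar K_1(\theta_0)]$, we have $\int_{K_0}^y\underline f\le\int_{K_0}^yf\le\int_{K_0}^y\overline f$.
\end{asm}

\begin{asmprime}
Assumption~\ref{a4}(i) holds with $(f,\beta)$ replaced by $(\underline f,\underline\beta)$ and by $(\overline f,\overline\beta)$, for the same $\rho$ and $\delta$.
\end{asmprime}

For an analytic function $\varphi$, put
\[
c_j(\varphi,\theta)=\frac1{j!}D_y^{j-1}\Bigl[E_{P_T}\bigl[(W_\theta-K_0)^j\mid Y^*(0)=y\bigr]\varphi(y)\Bigr]_{y=K_0}.
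\]

\begin{thm}[Song, 2024]\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3}, 4$'$ and \ref{a5}, the series $\underline B(\theta)=\sum_{j\ge1}c_j(\underline f,\theta)$ and $\overline B(\theta)=\sum_{j\ge1}c_j(\overline f,\theta)$ converge, and
\[
\underline B(\theta_0)\le P_T(Y\in[K_0,K_1])\le\overline B(\theta_0).
\]
If the envelopes are nonnegative, then for all $\theta$ and $l\ge0$ the tails after $l$ terms are at most $\underline\beta\delta^l\underline B(\theta)$ and $\overline\beta\delta^l\overline B(\theta)$ in absolute value.
\end{thm}

Here too, Definition~\ref{def}(i) is needed only for the tail bounds.

\section{Conclusion}
\label{sec:end}

The bunching series is an average of Lagrange series, one for each quantile of the response.
Both identification theorems and their error bounds follow from one contour identity for a single quantile.
The argument also has a practical implication: when \eqref{eq:tail} is used to calibrate a bias allowance, $\beta$ should be computed from the pointwise ratio $f^\sharp/f$.

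\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bertanha, M., A. H. McCallum, and N. Seegert (2023). Better bunching, nicer notching. \emph{Journal of Econometrics} 237(2).

Blomquist, S., W. K. Newey, A. Kumar, and C.-Y. Liang (2021). On bunching and identification of the taxable income elasticity. \emph{Journal of Political Economy} 129(8).

Chebyshev, P. L. (1857). Sur la s\'erie de Lagrange. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} (2) 2, 166--183.

Chetty, R., J. N. Friedman, T. Olsen, and L. Pistaferri (2011). Adjustment costs, firm responses, and micro vs.\ macro labor supply elasticities: Evidence from Danish tax records. \emph{Quarterly Journal of Economics} 126(2).

Goff, L. (2022). Partial identification from bunching at kinks and notches. arXiv:2205.10310. Earlier versions circulated as \emph{Treatment effects in bunching designs}.

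Huang, K. (2026). Weak identification in bunching designs: Rare events and counterfactual uncertainty. arXiv:2610.40719.

Lagrange, J.-L. (1770). Nouvelle m\'ethode pour r\'esoudre les \'equations litt\'erales par le moyen des s\'eries. \emph{M\'emoires de l'Acad\'emie Royale des Sciences et Belles-Lettres de Berlin} 24.

Pollinger, S. (2023). Kinks know more: Policy evaluation beyond bunching with an application to solar subsidies. Sciences Po Economics Discussion Paper, hal-04182085.

Popoff, A. (1861). Sur le reste de la s\'erie de Lagrange. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 53.

Rouch\'e, E. (1862). M\'emoire sur la s\'erie de Lagrange. \emph{Journal de l'\'Ecole Polytechnique} 22.

Saez, E. (2010). Do taxpayers bunch at kink points? \emph{American Economic Journal: Economic Policy} 2(3).

Sokal, A. D. (2009). A ridiculously simple and explicit implicit function theorem. arXiv:0902.0069.

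Song, M. (2024). Identification and inference in general bunching designs. arXiv:2411.03625. Numbering follows the version with proofs in Appendix~E.

Zolotarev, E. I. (1876). Sur la s\'erie de Lagrange. \emph{Nouvelles Annales de Math\'ematiques} (2) 15.

\endgroup

\appendix
\section*{Appendices}

\section{Examples on the Wording of the Hypotheses}
\label{app:ex}

These examples support Remark~\ref{rem} and are not used in the proofs.
In each, $K_0=K=K_1=0$ and $T=1$, and $U_d=-\frac12(y-\eta)^2-d\,r(x,\theta)\,y$ on a large interval, with $r\ge0$.
Thus $Y^*(0)=\eta$, $Y^*(1)=\eta-r(X,\theta_0)$ and $W_\theta=r(X,\theta)$.
Each example satisfies one hypothesis in its printed form and the others as stated here.

\subsection{The Window}

Let $\eta$ be uniform on $[-1,1]$, $\Theta=\{\theta_0\}$ and $r\equiv1/8$.
The analyticity condition holds on $[0,1/8]$ with $(\rho,\beta,\delta)=(1/4,1,1/2)$.
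Set $Y=0$ if $Y^*<-1/2$, and $Y=Y^*$ otherwise.
The printed assumption asks only that $Y$ lie in the window when $Y^*=K$ and that $Y=Y^*$ when $Y$ lies outside it, and both hold.
Yet $B(\theta_0)=1/16$, while $P(Y=0)=5/16$.

\subsection{The Endpoint}

Let $\eta$ be uniform on $[-1,1]$, $Y=Y^*$, $X=\I{\eta>1/2}$ and $r(x,\theta)=(1-x)/8+x\theta$, with $\Theta=[1/2,1]$ and $\theta_0=1/2$.
Every actual buncher has $X=0$, so the printed definition allows $\bar K_1(\theta)=1/8$ for all $\theta$.
The analyticity condition holds as before, and $P(0\le\eta\le W_\theta)=1/16+(\theta-1/2)/2$ is one-to-one.
Yet $B(\theta)=1/16$ for every $\theta$, so uniqueness fails.

\subsection{The Constant $\beta$}

Let $\Theta=\{\theta_0\}$, $Y=Y^*$, $r(x,\theta_0)=x$ and $w=1/1000$.
Give $\eta$ a density proportional to $\varepsilon+y^2$ on $[-1,1]$.
By an independent coin toss, let $X=1/2$ with probability $p$ and $X=\max(w+\eta/2,0)$ otherwise.
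The smallest admissible endpoint is $\bar K_1=1/2$, and on $[0,1/2]$ each $g_\tau(y)$ is either $w+y/2$ or $1/2$.
Definition~\ref{def}(ii) holds with $\rho=1$ and $\delta=1/2+w$.
The mean of $|\varepsilon+z^2|$ over $|z-y|=1$ is at most $\varepsilon+y^2+1$, so the integrated form of (i) holds with $\beta=13$.

All terms $B_j$ are nonnegative, so \eqref{eq:tail} with $l=8$ would give $B_9/B\le13\delta^8$.
But as $\varepsilon,p\downarrow0$,
\[
\frac{B_9}{B}\longrightarrow\frac{\frac19\binom93w^32^{-6}}{(2w)^3/3}=\frac{14}{256}>\frac{13\,(1.002)^8}{256}=13\delta^8 .
\]
Hence \eqref{eq:tail} fails for small positive $\varepsilon$ and $p$.

\section{Technical Lemmas and Proofs}
\label{app:proofs}

\subsection{Lemmas}

\begin{lem}\label{lem:exp}
Let $\varphi$ and $g$ be holomorphic on the $\rho$-neighborhood of $[a,u]$, with $g(u)=u$.
Put $q(y,z)=(g(z)-y)/(z-y)$.
Then, for every integer $l\ge0$,
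\[
\int_a^u\varphi-\sum_{j=1}^l\frac1{j!}D^{j-1}\bigl[(g-a)^j\varphi\bigr](a)
=\int_a^u\!\int_0^1\varphi(z)\,q(y,z)^l\Big|_{z=y+\rho e^{2\pi\ii x}}\,dx\,dy .
\]
\end{lem}

\begin{lem}\label{lem:int}
Let Assumptions~\ref{a1}--\ref{a3} hold, fix $\theta$, and put $[a,b]=[K_0,\bar K_1(\theta)]$.
Let $(g_\tau)$ be as in Definition~\ref{def}, with $\delta<1$.
Then, for almost every $\tau$, the set $\{y\in[a,b]:g_\tau(y)\ge y\}$ is an interval $[a,u_\tau]$, and $g_\tau(u_\tau)=u_\tau$.
\end{lem}

\subsection{Proofs of lemmas}

\subsubsection{Proof of Lemma~\ref{lem:exp}}

Let $\Gamma$ be the boundary of the $\rho$-neighborhood.
For $z\in\Gamma$ we have $\partial q/\partial y=-(1-q)/(z-y)$.
Since $1-q^l=(1-q)\sum_{j=1}^lq^{j-1}$, it follows that
\[
\int_a^u\frac{1-q(y,z)^l}{z-y}\,dy=\sum_{j=1}^l\frac{q(a,z)^j-q(u,z)^j}{j}.
\]
Multiply by $\varphi(z)/(2\pi\ii)$ and integrate over $\Gamma$.

On the right, $q(a,z)^j/j$ gives $D^{j-1}[(g-a)^j\varphi](a)/j!$ by Cauchy's formula.
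The terms $q(u,z)^j$ give zero, because $g(u)=u$ makes $q(u,\cdot)$ holomorphic.

On the left, the integrand is continuous, so we may integrate in $z$ first.
The term $1$ gives $\varphi(y)$.
The term $q^l$ is singular only at $z=y$, so $\Gamma$ can be shrunk to the circle $z=y+\rho e^{2\pi\ii x}$, on which $dz/(2\pi\ii(z-y))=dx$.
Rearranging proves the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:int}}

Under $P_T$ and given $Y^*(0)=y$, the threshold $W_\theta$ has the law of $g_\tau(y)$ with $\tau$ uniform on $(0,1)$.
Proposition~\ref{prop} gives $g_\tau(a)\ge a$.
If $g_\tau(b)>b$, then $g_\tau(y)>\max(y,b)$ for all $y\in[a,\max\mathcal Y_0]$ near $b$, and these $y$ have positive probability.
By \eqref{eq:end} and Fubini's theorem, this happens only for a null set of $\tau$.

For every other $\tau$, the function $h(y)=g_\tau(y)-y$ has a zero in $[a,b]$.
At any such zero, Definition~\ref{def}(ii) and Cauchy's estimate give $|g_\tau'|\le\delta$, so $h'<0$.
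Between two zeros with $h'<0$ there would be one with $h'\ge0$.
The zero $u_\tau$ is therefore unique, and $h$ is positive to its left and negative to its right. \qed

\subsection{Proofs of the main results}

\subsubsection{Proof of Proposition~\ref{prop}}

By \eqref{eq:compat}, $R(y,x,\theta)>K$ whenever $y>K$.
Continuity gives $W_\theta\ge K\ge K_0$.

The payoff $U=\min(U_0,U_1)$ is strictly concave, and a local maximizer of a strictly concave function is its unique global maximizer.
Hence $Y^*=Y^*(0)$ if either is below $K$, and $Y^*=Y^*(1)$ if either is above $K$.
So $Y^*\in[K_0,K_1]$ exactly when $Y^*(0)\ge K_0$ and $Y^*(1)\le K_1$.
Applying $R$ turns the last inequality into $Y^*(0)\le W_{\theta_0}$, and Assumption~\ref{a3}(i) lets us replace $Y^*$ by $Y$. \qed

\subsubsection{Proof of Theorem~\ref{thm1}}

Rescale $T$ so that $E[T]=1$; then $B_j(\theta)=c_j(f,\theta)$.
Fix $\theta$, take $a$, $b$ and $u_\tau$ from Lemma~\ref{lem:int}, and write\footnote{Measurability in $\tau$ is automatic: $g_\tau(y)$ and $u_\tau$ are monotone in $\tau$, and the Taylor coefficients of $g_\tau$ are limits of difference quotients.}
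\[
J(\varphi)=\int_0^1\!\int_a^{u_\tau}\varphi(y)\,dy\,d\tau .
\]
By \eqref{eq:end}, $a\le Y^*(0)\le W_\theta$ implies $Y^*(0)\le b$, $P_T$-almost surely.
Lemma~\ref{lem:int} therefore gives
\begin{equation}\label{eq:mass}
P_T(a\le Y^*(0)\le W_\theta)=J(f).
\end{equation}

Let $\varphi$ be holomorphic on the $\rho$-neighborhood of $[a,b]$, and apply Lemma~\ref{lem:exp} to $g_\tau$ on $[a,u_\tau]$.
On this interval $g_\tau(y)\ge y$, so $|q|\le\delta$ on $|z-y|=\rho$ by Definition~\ref{def}(ii).
Thus
\[
\Bigl|\int_a^{u_\tau}\varphi-\sum_{j=1}^l\frac1{j!}D^{j-1}\bigl[(g_\tau-a)^j\varphi\bigr](a)\Bigr|\le\delta^l\int_a^{u_\tau}\varphi^\sharp .
\]
Now integrate over $\tau$.
Since $|g_\tau-a|\le\delta\rho$ on $|z-a|=\rho$, Cauchy's estimates bound the $n$th Taylor coefficient of $(g_\tau-a)^j\varphi$ at $a$ by $C_j\rho^{-n}$, uniformly in $\tau$.
The Taylor series can therefore be integrated term by term, so $D^{j-1}$ commutes with $\int d\tau$.
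As $\int_0^1(g_\tau(y)-a)^jd\tau=E_{P_T}[(W_\theta-a)^j\mid Y^*(0)=y]$, we obtain
\begin{equation}\label{eq:key}
\Bigl|J(\varphi)-\sum_{j=1}^lc_j(\varphi,\theta)\Bigr|\le\delta^lJ(\varphi^\sharp).
\end{equation}

Take $\varphi=f$.
Since $f^\sharp$ is bounded and $\delta<1$, the series converges to $J(f)$.
By \eqref{eq:mass}, $B(\theta)=E[T\,\I{K_0\le Y^*(0)\le W_\theta}]$.
Proposition~\ref{prop} shows that $\theta_0$ solves the moment equation, and Assumption~\ref{a4}(ii) shows that no other value does.
Finally, Definition~\ref{def}(i) gives $J(f^\sharp)\le\beta J(f)=\beta B(\theta)$, so \eqref{eq:key} implies \eqref{eq:tail}.
Under the integrated form of (i), we have instead $J(f^\sharp)\le\int_a^bf^\sharp\le\beta\int_a^bf$, which is the bound in Remark~\ref{rem}(c). \qed

\subsubsection{Proof of Theorem~\ref{thm2}}

Neither \eqref{eq:mass} nor \eqref{eq:key} used the analyticity of $f$.
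Applying \eqref{eq:key} to the two envelopes gives $\underline B(\theta)=J(\underline f)$ and $\overline B(\theta)=J(\overline f)$.
For nonnegative envelopes, the tail bounds follow from Definition~\ref{def}(i) as above.
At $\theta_0$, put $y=u_\tau$ in Assumption~\ref{a5} and integrate over $\tau$ to get $J(\underline f)\le J(f)\le J(\overline f)$.
The middle term equals $P_T(Y\in[K_0,K_1])$ by \eqref{eq:mass} and Proposition~\ref{prop}. \qed

\end{document}
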